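\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\newcommand{\M}{\mathcal M}
\newcommand{\N}{\mathcal N}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\la}{\lambda}
\newcommand{\si}{\sigma}
\newcommand{\eps}{\varepsilon}
\newcommand{\Qt}{\widetilde Q}
\newcommand{\Dt}{\widetilde D}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\begin{document}

\title{Convertibility from pure states and universal purifications for optimized quantum $f$-divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
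By Blackwell's theorem, one pair of probability distributions can be processed into another exactly when no $f$-divergence increases. In this paper, we prove quantum converses to data processing for a source pair whose first state is pure. The second source state is arbitrary, and the target is any pair of normal states on a von Neumann algebra with separable predual. We first show that a channel exists if and only if all measured $f$-divergences are ordered. We then show that a one-parameter family of optimized $f$-divergences decides the problem up to a universal overhead: if these are ordered, then ten bits of asymmetric distinguishability suffice for an exact conversion, in every dimension. Some overhead is necessary, and the standard $f$-divergences admit no such bound. The proof rests on a universal form of Uhlmann's theorem. Given two states, the second has a single extension to a purification of the first that preserves the smooth max-relative entropy up to ten bits, for all smoothing parameters at once. This yields one-shot, dimension-free Uhlmann theorems with logarithmic corrections for the relative entropy and, when the max-relative entropy is finite, for the sandwiched R\'enyi relative entropies of all orders $\alpha\ge1/2$. Finally, we determine within two bits when an arbitrary pair can be converted into a pair whose first state is pure.
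\end{abstract}

\tableofcontents

\section{Introduction}

A measure of distinguishability must not increase when both of its arguments are processed in the same way. In classical information theory, this data-processing inequality has a converse. For probability distributions $p,q$ and a convex function $f$, let
\[
S_f(p\|q)\coloneqq\sum_i p_i\,f(q_i/p_i).
\]
Blackwell's theorem \cite{Bla53} states that a stochastic map taking $(p,q)$ to $(p',q')$ exists if and only if $S_f(p\|q)\ge S_f(p'\|q')$ for every convex $f$. A one-parameter family of functions $f$ is already enough.

There are several inequivalent quantum versions of $S_f$. Among them are the measured $f$-divergence, the standard $f$-divergence of Petz \cite{Pet86}, and the optimized $f$-divergence of Wilde \cite{Wil18}, which includes the sandwiched R\'enyi relative quasi-entropy. If a given channel preserves the relative entropy, then it can be reversed on the two states \cite{Pet88}. Gao and Wilde \cite{GW21} proved quantitative versions of this fact for regular standard and optimized $f$-divergences, by decomposing $f$ into the functions $(\la+x)^{-1}$. They also extended the optimized $f$-divergence to von Neumann algebras. All of these results start from a channel. We ask instead whether the values of the divergences can guarantee that a channel exists.

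This is the conversion problem in the resource theory of asymmetric distinguishability \cite{WW19}. When the second state of each pair is a Gibbs state, it is the conversion problem for Gibbs-preserving maps \cite{FOR15}. Simple answers are known when both pairs are qubits \cite{AU80} and when both source states are pure \cite{CJW04}. In general, the ordering of all measured $f$-divergences gives a completely positive map that need not preserve the trace \cite{Jen12}, and Matsumoto \cite{Mat14} showed that even a positive trace-preserving map can fail to exist. Complete criteria for general pairs involve an auxiliary quantum system \cite{Shm05,Bus12,GJB18}. Sufficient conditions for approximate conversion, which are tight at first order for many copies, were found in \cite{WW19,BST19}. More recently, Roy \cite{Roy26} showed that additive divergences decide mutual convertibility of faithful finite-dimensional pairs.

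A related line of work concerns purifications. Uhlmann's theorem \cite{Uhl76} says that, given a purification of $\rho$, every state $\si$ has an extension with the same fidelity. Fang, Fawzi, and Fawzi \cite{FFF25} proved the analogous statement for a class of measured $f$-divergences, with an extension that depends on $f$. The statement is false for the relative entropy. In finite dimensions it is restored by regularization, as shown by Mazzola, Sutter, and Renner \cite{MSR25} for the sandwiched R\'enyi relative entropies. Girardi, Mele, and Lami \cite{GML25} then found a sequence of extensions that is asymptotically optimal for many divergences at once. We will see that a single extension is nearly optimal already for one copy, and that this fact leads to a converse to data processing.

\section{Summary of results}

We call $(\psi,\tau)$ a \emph{pure pair} if $\psi$ is a pure state on a separable Hilbert space. The state $\tau$ is arbitrary and need not commute with $\psi$. A \emph{bit} is the pair $(\kb00,1/2)$ on a qubit. It is the unit of asymmetric distinguishability \cite{WW19}, and thermodynamically it is worth $k_BT\ln2$ of work. Below, $(\rho,\si)$ is any pair of normal states on a von Neumann algebra with separable predual.

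\begin{enumerate}
\item A pure pair can be converted into $(\rho,\si)$ if and only if no measured $f$-divergence increases (see Theorem~\ref{thm:blackwell}). In dimension three or more, pure states are the only first source states for which this criterion is always valid (see Corollary~\ref{cor:only}).

\item The state $\si$ has one extension to a purification of $\rho$ that preserves the optimized $f$-divergences for all $f(x)=(\la+x)^{-1}$, up to a rescaling by $2^{10}$. Equivalently, it preserves all smooth max-relative entropies up to ten bits (see Theorem~\ref{thm:universal}).

\item If these optimized $f$-divergences do not increase from a pure pair to $(\rho,\si)$, then ten bits suffice for an exact conversion (see Theorem~\ref{thm:ten}). The number of bits needed for any conversion from a pure pair is thereby determined to within ten. This gives an operational meaning to the family of optimized $f$-divergences. The overhead cannot be zero. No constant works for the standard $f$-divergences or for mixed sources (see Section~\ref{sec:examples}).

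\item For every inclusion of von Neumann algebras we obtain a one-shot Uhlmann theorem (see Theorem~\ref{thm:uhlmann}). The correction is $\log(D+2)+18$ for the relative entropy $D$. If $D_{\max}$ is finite, it is $\log(D_{\max}+4)+11$ for all sandwiched R\'enyi orders $\alpha\ge1/2$. The logarithm is necessary for the relative entropy.

\item In the opposite direction, a one-parameter family of hypothesis tests determines to within two the number of bits needed to convert $(\rho,\si)$ into a pure pair (see Theorem~\ref{thm:two}).
\end{enumerate}

We rely on Ameur's solution of the Calder\'on problem for Hilbert couples \cite{Ame03}. Read in the language of channels, it already settles the case in which both pairs are pure, and we claim no novelty for that case. The reduction to a single observable in Section~\ref{sec:measured} is in the spirit of \cite{BFT17,FFF25}. The choice of scales in Theorem~\ref{thm:universal} is borrowed from the discretizing sequences of real interpolation theory \cite{BK91}.

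Section~\ref{sec:prelim} fixes notation and states Ameur's theorem. Sections~\ref{sec:measured} and \ref{sec:optimized} treat pure sources, using measured and optimized $f$-divergences, respectively. Section~\ref{sec:target} treats pure targets.

\section{Preliminaries}\label{sec:prelim}

\subsection{Pairs, channels, and bits}

Throughout, von Neumann algebras have separable predual, positive functionals are normal, and $\log$ is the binary logarithm. We identify a functional on $\M$ with its density in the Haagerup space $L_1(\M)$, and we let $\M$ act on $L_2(\M)$ by left multiplication (see \cite[Appendix~A]{GW21}). On a first reading one may take $\M$ to be a matrix algebra. Then $L_2(\M)$ is the Hilbert--Schmidt space and the vector $\rho^{1/2}$ is the canonical purification of $\rho$.

For a positive trace-class operator $S$ on $L_2(\M)$, let $S_\M$ denote the functional $a\mapsto\Tr(Sa)$ on $\M$. Thus $(\kb xx)_\M=xx^*$. We use the same symbol for a unit vector and its pure state.

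An \emph{operation} $\Psi$ is the preadjoint of a normal completely positive map $\Psi^\dag$ with $\Psi^\dag(1)\le1$. It is a \emph{channel} if $\Psi^\dag(1)=1$. For pairs of states, we write $(\rho_1,\si_1)\to(\rho_2,\si_2)$ if one channel maps $\rho_1$ to $\rho_2$ and $\si_1$ to $\si_2$. For an integer $k\ge0$, we write $(\rho_1,\si_1)\to_k(\rho_2,\si_2)$ if
\[
\big(\rho_1\otimes\kb00^{\otimes k},\ \si_1\otimes(1/2)^{\otimes k}\big)\to(\rho_2,\si_2).
\]
The following observation is standard.

\begin{lemma}\label{lem:complete}
If an operation $\Psi$ satisfies $\Psi(\rho_1)=\rho_2$ and $\Psi(\si_1)\le2^k\si_2$, then $(\rho_1,\si_1)\to_k(\rho_2,\si_2)$.
\end{lemma}

\begin{proof}
Project the $k$ qubits onto $|0\rangle^{\otimes k}$ and apply $\Psi$. This operation $\Psi_0$ maps the enlarged pair to $(\rho_2,\si')$ with $\si'\le\si_2$. Let $\gamma$ be the normalization of $\si_2-\si'$, or any state if the difference vanishes. The required channel is $x\mapsto\Psi_0(x)+[x(1)-\Psi_0(x)(1)]\gamma$.
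\end{proof}

\subsection{Measured, standard, and optimized $f$-divergences}

For convex $f:[0,\infty)\to\mathbb R$, the measured $f$-divergence $Q_f^{\rm meas}(\rho\|\si)$ is the supremum of $S_f(p\|q)$ over the outcome distributions $(p,q)$ of finite POVMs. Here $0f(q/0)\coloneqq q\lim_{x\to\infty}f(x)/x$.

Let $\Delta(\si,\omega)$ be the relative modular operator. If the support of $\rho$ lies in that of $\si$, the standard $f$-divergence is $\ip{\rho^{1/2}}{f(\Delta(\si,\rho))\rho^{1/2}}$. For operator anti-monotone $f$, the optimized $f$-divergence is
\[
\Qt_f(\rho\|\si)\coloneqq\sup_{\omega}\ \ip{\rho^{1/2}}{f(\Delta(\si,\omega))\rho^{1/2}},
\]
where $\omega$ runs over faithful states and $f(0)\coloneqq f(0^+)$. We allow $\si$ to be unnormalized. We abbreviate $\Qt_f$ to $\Qt_\la$ when $f(x)=(\la+x)^{-1}$ and $\la>0$. We use the following facts from \cite{Wil18} and \cite[Section~5]{GW21}.
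\begin{enumerate}
\item $\Qt_f$ does not increase under channels.
\item The relative entropy is $D=\Qt_{-\log}$, and we set $\Dt_1\coloneqq D$.
\item For $\alpha\in[1/2,1)\cup(1,\infty]$ and $s=1-1/\alpha$, the sandwiched R\'enyi relative entropy is $\Dt_\alpha=\frac1s\log|\Qt_{\operatorname{sgn}(s)x^{-s}}|$. In particular, $\Dt_\infty=D_{\max}$.
\end{enumerate}
For a pure pair, the bound $\omega^{-1}\ge1$ and the limit $\omega\to\psi$ give
\begin{equation}\label{eq:pure}
\Qt_f(\psi\|\tau)=\ip{\psi}{f(\tau)\psi}.
\end{equation}

By L\"owner's theorem, an operator anti-monotone function has the form
\[
f(x)=f(1)-b(x-1)+\int_{[0,\infty)}\Big(\frac1{\la+x}-\frac1{\la+1}\Big)d\nu(\la),\qquad b\ge0,\quad \nu\ge0 .
\]
Let $A,B$ be positive operators and let $\xi,\eta$ be unit vectors such that
\begin{equation}\label{eq:res}
\ip\eta{(B+\la)^{-1}\eta}\le\ip\xi{(A+\la)^{-1}\xi}\qquad\text{for all }\la>0 .
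\end{equation}
The limits $\la\to0$ and $\la\to\infty$ give the same comparison for $x^{-1}$ and $-x$. Hence
\begin{equation}\label{eq:loewner}
\ip\eta{f(B)\eta}\le\ip\xi{f(A)\xi}
\end{equation}
for every operator anti-monotone $f$ for which both sides are defined.

\subsection{Ameur's theorem}

\begin{prop}[Ameur \cite{Ame03}]\label{prop:ameur}
Let $A\in B(H_1)$ and $B\in B(H_2)$ be positive, and let $\xi\in H_1$ and $\eta\in H_2$ be unit vectors satisfying \eqref{eq:res}. Then there is a contraction $T:H_1\to H_2$ with $T\xi=\eta$ and $TAT^*\le B$.
\end{prop}

The original statement concerns regular Hilbert couples. Since our operators can have kernels, we include a short proof in Appendix~\ref{app:ameur}.

\section{Convertibility for measured $f$-divergences}\label{sec:measured}

The following lemma allows us to satisfy an operator inequality one observable at a time. A \emph{partition} is a finite family of projections in $\M$ that sum to $1$.

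\begin{lemma}\label{lem:one}
Let $\si$ be a positive functional on $\M$, and let $\X$ be a closed convex set of Hilbert--Schmidt operators from a Hilbert space to $L_2(\M)$. Suppose that for every partition $\{P_i\}$ there is $X\in\X$ with $\|P_iX\|_{\rm HS}^2\le\si(P_i)$ for all $i$. Then there is $X\in\X$ with $(XX^*)_\M\le\si$.
\end{lemma}

\begin{proof}
The set $\X_0\coloneqq\{X\in\X:\|X\|_{\rm HS}^2\le\si(1)\}$ is convex and weakly compact. For $0\le a\le1$ in $\M$, let $g(X,a)\coloneqq\Tr(X^*aX)-\si(a)$. This function is affine in $a$, and it is convex and weakly lower semicontinuous in $X$. If $a$ has finite spectrum, the hypothesis applied to its spectral projections gives $\min_{X\in\X_0}g(X,a)\le0$. The same holds for all $a$ by norm approximation. Ky Fan's minimax theorem \cite{Fan53} now gives $X\in\X_0$ with $\sup_ag(X,a)\le0$.
\end{proof}

\begin{theorem}\label{thm:blackwell}
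Let $(\psi,\tau)$ be a pure pair on $H$, and let $(\rho,\si)$ be a pair of states on $\M$. The following are equivalent:
\begin{enumerate}
\item[i)] $(\psi,\tau)\to(\rho,\si)$.
\item[ii)] $Q_f^{\rm meas}(\psi\|\tau)\ge Q_f^{\rm meas}(\rho\|\si)$ for every convex $f$.
\item[iii)] For every finite POVM $\{F_i\}$ in $\M$, there is a POVM $\{E_i\}$ on $H$ with $\ip\psi{E_i\psi}=\rho(F_i)$ and $\Tr(\tau E_i)=\si(F_i)$ for all $i$.
\end{enumerate}
\end{theorem}

\begin{proof}
The implication i) $\Rightarrow$ ii) is data processing.

The implication ii) $\Rightarrow$ iii) is the usual separation argument, and it does not use purity. The pairs of outcome distributions of $n$-outcome POVMs on $H$ form a compact convex subset of $\mathbb R^{2n}$. If iii) fails for $\{F_i\}$, then there are real numbers $u_i,v_i$ with
\[
\sum_i\big[u_i\rho(F_i)+v_i\si(F_i)\big]>\max_{\{E_i\}}\sum_i\big[u_i\ip\psi{E_i\psi}+v_i\Tr(\tau E_i)\big].
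\]
For $f(x)\coloneqq\max_i(u_i+v_ix)$, the left side is at most $Q^{\rm meas}_f(\rho\|\si)$ and the right side equals $Q_f^{\rm meas}(\psi\|\tau)$. This contradicts ii).

Now assume iii), put $\xi\coloneqq\rho^{1/2}$, and consider the convex, weakly compact set
\[
\X\coloneqq\{T\tau^{1/2}\ :\ T:H\to L_2(\M),\ \|T\|\le1,\ T\psi=\xi\}.
\]
Given a partition $\{P_i\}$, choose $\{E_i\}$ as in iii) and set $p_i\coloneqq\|P_i\xi\|_2^2=\ip\psi{E_i\psi}$. Define
\[
T\coloneqq\sum_{i\,:\,p_i>0}p_i^{-1}\kb{P_i\xi}{E_i\psi}.
\]
Then $T\psi=\xi$. For $p_i>0$, the Cauchy--Schwarz inequality gives $T^*P_iT=p_i^{-1}\kb{E_i\psi}{E_i\psi}\le E_i$, and for $p_i=0$ we have $P_iT=0$. Therefore $\|T\|\le1$ and $\|P_iT\tau^{1/2}\|_{\rm HS}^2\le\si(P_i)$.

By Lemma~\ref{lem:one}, there is a contraction $T$ with $T\psi=\xi$ and $(T\tau T^*)_\M\le\si$. Lemma~\ref{lem:complete}, applied to the operation $x\mapsto(TxT^*)_\M$, gives i).
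\end{proof}

\begin{cor}\label{cor:only}
Let $\rho_0$ be a state on $\mathbb C^d$, where $d\ge2$. The equivalence in Theorem~\ref{thm:blackwell} holds for the source $(\rho_0,\tau)$, for every state $\tau$ and every target, if and only if $\rho_0$ is pure or $d=2$.
\end{cor}

\begin{proof}
Let $d=2$ and assume iii). If $\rho_0=\tau$, then $\rho=\si$ and a constant channel works. Otherwise $\rho_0=w\psi+(1-w)\tau$ with $\psi$ pure and $0<w\le1$. By iii), the functional $\rho'\coloneqq(\rho-(1-w)\si)/w$ is a state, and iii) holds for the pairs $(\psi,\tau)$ and $(\rho',\si)$. The channel given by Theorem~\ref{thm:blackwell} maps $\rho_0$ to $\rho$.

For $d\ge3$ and mixed $\rho_0$, we adapt the example of \cite{Mat14}. Write $\rho_0=p_1\omega_1+p_2\omega_2+p_3\omega_3$ with mutually orthogonal states $\omega_i$ and $p_1,p_2>0$. Put
\[
\mu\coloneqq(1-p_2)\omega_1+p_2\omega_2,\qquad\tau\coloneqq p_2\omega_2+(1-p_2)\omega_3 .
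\]
Then $\rho_0=w\mu+(1-w)\tau$ with $w=p_1/(1-p_2)$. Take distinct pure states $\phi,\phi'$ with $\frac12\|\phi-\phi'\|_1\le1-p_2$. The two outcome distributions of any measurement on $(\phi,\phi')$ have a common part of mass $p_2$, so they can be produced from $(\mu,\tau)$. Thus iii) holds for the source $(\rho_0,\tau)$ and the target $(w\phi+(1-w)\phi',\phi')$. A channel would map $\mu$ to $\phi$ and $\tau$ to $\phi'$. It would then map $\omega_2$ to both $\phi$ and $\phi'$, which is impossible.
\end{proof}

\section{Convertibility for optimized $f$-divergences}\label{sec:optimized}

Theorem~\ref{thm:blackwell} is exact, but it involves all convex functions. We now reduce the criterion to a single real parameter.

\subsection{A variational formula}

Fix a pair of states $(\rho,\si)$ on $\M$ and put $\xi\coloneqq\rho^{1/2}$. The set $\B\coloneqq\{\si^{1/2}a:a\in\M,\ \|a\|\le1\}$ is a convex, weakly compact subset of the unit ball of $L_2(\M)$. For $t\ge0$, let $x_t$ be the point of $t\B$ nearest to $\xi$, and define
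\[
y_t\coloneqq\xi-x_t,\qquad G(t)\coloneqq\|y_t\|_2^2,\qquad m(t)\coloneqq\max_{x\in\B}\Real\ip{y_t}x=\|\si^{1/2}y_t\|_1 .
\]
The nearest-point property reads
\begin{equation}\label{eq:nearest}
\Real\ip{y_t}{x_t}=t\,m(t).
\end{equation}
We write $G_{\rho,\si}$ when the pair must be specified. For $0<\eps<1$, let
\[
D^\eps_{\max}(\rho\|\si)\coloneqq\log\inf\{t^2:G(t)\le\eps^2\}.
\]
This is the smooth max-relative entropy, with smoothing in the Bures distance over unnormalized functionals.

For a positive functional $\omega$, define
\[
\kappa(\omega)\coloneqq\inf_{a\in\M}\big\{\omega(a^*a)+\|\xi-\si^{1/2}a\|_2^2\big\}.
\]
The function $\kappa$ is increasing and concave, with values in $[0,1]$. Suppose $\omega$ is faithful. Then $\M\omega^{1/2}$ is a core for $\Delta(\si,\omega)^{1/2}$, and this operator maps $a\omega^{1/2}$ to $\si^{1/2}a$. Minimizing the quadratic expression by the spectral theorem, we find that
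\begin{equation}\label{eq:kappa}
\kappa(\la\omega)=\la\,\ip\xi{(\Delta(\si,\omega)+\la)^{-1}\xi}.
\end{equation}

\begin{lemma}\label{lem:var}
The following statements hold.
\begin{enumerate}
\item[i)] For each $t\ge0$, there is a state $\omega_t$ such that, for all $a\in\M$,
\begin{equation}\label{eq:support}
\|\xi-\si^{1/2}a\|_2^2\ge G(t)+2m(t)\big(t-\omega_t(a^*a)^{1/2}\big).
\end{equation}
In particular, for all $s,t\ge0$,
\begin{equation}\label{eq:tangent}
G(s)\ge G(t)+2(t-s)m(t).
\end{equation}
\item[ii)] For all $s,t\ge0$,
\begin{equation}\label{eq:increment}
\|x_t-x_s\|_2^2\le(t-s)\big(m(s)-m(t)\big).
\end{equation}
The functions $G$ and $m$ are continuous and non-increasing, and $m(t)\to0$ as $t\to\infty$.
\item[iii)] For $\la>0$, with $\omega$ running over all states,
\[
\la\Qt_\la(\rho\|\si)=\max_{\omega}\kappa(\la\omega)=\min_{t\ge0}\{\la t^2+G(t)\}.
\]
Moreover, $G(t)=\sup_{\la>0}\la\big(\Qt_\la(\rho\|\si)-t^2\big)$ for $t>0$.
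\end{enumerate}
\end{lemma}

\begin{proof}
For i), let $z\coloneqq\si^{1/2}y_t$ and $\omega_t\coloneqq|z|/\|z\|_1$, with $\omega_t$ arbitrary if $z=0$. The polar decomposition of $z$ and the Cauchy--Schwarz inequality give $|\ip{y_t}{\si^{1/2}a}|\le m(t)\,\omega_t(a^*a)^{1/2}$. Insert this bound and \eqref{eq:nearest} into
\[
\|\xi-\si^{1/2}a\|_2^2\ge\|y_t\|_2^2+2\Real\ip{y_t}{x_t-\si^{1/2}a}.
\]

For ii), by \eqref{eq:nearest} and the definition of $m$,
\[
\|x_t-x_s\|_2^2=\Real\ip{y_s-y_t}{x_t-x_s}\le tm(s)-sm(s)-tm(t)+sm(t).
\]
So $m$ is non-increasing. Since $|m(s)-m(t)|\le\|x_t-x_s\|_2$, we also get $\|x_t-x_s\|_2\le|t-s|$, which gives continuity. Taking $s=0$ in \eqref{eq:tangent} gives $2tm(t)\le1$.

For iii), it is clear that $\kappa(\la\omega)\le\la t^2+G(t)$ for all states $\omega$ and all $t$. By ii), there is $t$ with $m(t)=\la t$. For this $t$, \eqref{eq:support} gives
\[
\kappa(\la\omega_t)\ge\min_{r\ge0}\{\la r^2+G(t)+2\la t(t-r)\}=\la t^2+G(t).
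\]
By concavity, faithful states approach the maximum, so \eqref{eq:kappa} identifies it with $\la\Qt_\la$. The last supremum is at most $G(t)$. It is attained at $\la=m(t)/t$ if $m(t)>0$. If $m(t)=0$, then $G$ is minimal at $t$, and the value $G(t)$ is approached as $\la\to0$.
\end{proof}

Since $\Qt_\la(\rho\|c\si)=c^{-1}\Qt_{\la/c}(\rho\|\si)$, part iii) shows that the following conditions are equivalent, for any two pairs and any real $k$:
\begin{equation}\label{eq:equiv}
\begin{aligned}
\Qt_\la(\rho\|2^k\si)&\le\Qt_\la(\rho'\|\si')&&\text{for all }\la>0;\\
G_{\rho,\si}(2^{k/2}t)&\le G_{\rho',\si'}(t)&&\text{for all }t\ge0;\\
D^\eps_{\max}(\rho\|\si)&\le D^\eps_{\max}(\rho'\|\si')+k&&\text{for all }0<\eps<1.
\end{aligned}
\end{equation}

\subsection{Universal purifications}

\begin{theorem}\label{thm:universal}
Let $(\rho,\si)$ be a pair of states on $\M$, and let $\xi=\rho^{1/2}$. There is a density operator $S$ on $L_2(\M)$ with $S_\M=\si$ such that, for all $\la>0$,
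\begin{equation}\label{eq:universal}
\Qt_\la(\xi\|2^{10}S)\le\Qt_\la(\rho\|\si)\le\Qt_\la(\xi\|S).
\end{equation}
Equivalently, for all $0<\eps<1$,
\[
D^\eps_{\max}(\rho\|\si)\le D^\eps_{\max}(\xi\|S)\le D^\eps_{\max}(\rho\|\si)+10 .
\]
\end{theorem}

For one value of $t$, an optimal extension can be built from the single vector $x_t$. Averaging over $n$ values of $t$ would lose a factor of $n$. To avoid this loss, we work with the increments of $x_t$, and we damp each of them on the part of the algebra already used by the later ones.

\begin{proof}
The second inequality in \eqref{eq:universal} is data processing. For a density operator $S$, let $\mathcal E\coloneqq\{S^{1/2}u:\|u\|_2\le1\}$. Choosing $a=\kb u\xi$ in the definition of $G_{\xi,S}$ shows that $G_{\xi,S}(t)\le\|\xi-x\|_2^2$ for every $x\in t\mathcal E$. By \eqref{eq:equiv}, it therefore suffices to construct $S$ such that
\begin{equation}\label{eq:goal}
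\text{for each $t\ge0$ there is $x\in24t\,\mathcal E$ with }\|\xi-x\|_2^2\le G(t).
\end{equation}
If $m(0)=0$, then $G\equiv1$ and any extension of $\si$ works. Assume that $m(0)>0$.

\emph{Step 1: Choice of scales.} Set $t_0\coloneqq0$ and
\[
t_{k+1}\coloneqq\min\{t\ge4t_k:m(t)\le m(t_k)/4\}.
\]
By Lemma~\ref{lem:var}, the minimum exists, $t_1>0$, and $t_k\to\infty$. Write $m_k,G_k,x_k,y_k$ for the values at $t_k$. Continuity of $m$ implies that
\begin{equation}\label{eq:alt}
t_{k+1}=4t_k\qquad\text{or}\qquad m_{k+1}=m_k/4 .
\end{equation}
Choose $a_k\in\M$ with $x_k=\si^{1/2}a_k$ and $\|a_k\|\le t_k$, and let $d_k\coloneqq(a_{k+1}-a_k)/t_{k+1}$. Then $\|d_k\|\le5/4$. By \eqref{eq:increment},
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|_2^2\le t_{k+1}m_k,\qquad
\sum_{j\ge k}\si(d_jd_j^*)\le\sum_{j\ge k}\frac{m_j}{t_{j+1}}\le\frac{16}{15}\,\frac{m_k}{t_{k+1}} .
\end{equation}

\emph{Step 2: Construction of $S$.} Define the decreasing strong limit
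\[
R_k\coloneqq\lim_{n\to\infty}\Big(1+\tfrac15\sum_{j=k}^nd_jd_j^*\Big)^{-1}\in\M .
\]
Then $0\le R_k\le R_{k+1}\le1$. For finite $n$, with $C\coloneqq\frac15d_kd_k^*$, the resolvent identity gives $R_{k+1}-R_k=R_kCR_{k+1}=R_kCR_k+R_kCR_{k+1}CR_k$. Passing to the limit,
\begin{equation}\label{eq:resolvent}
R_{k+1}-R_k=\tfrac15R_kd_kd_k^*R_{k+1}\ge\tfrac15R_kd_kd_k^*R_k .
\end{equation}
The scalar inequality $(u/(1+u))^2\le u/4$ and \eqref{eq:step} give
\begin{equation}\label{eq:small}
\si\big((1-R_k)^2\big)\le\frac4{75}\,\frac{m_k}{t_{k+1}} .
\end{equation}
Now set $b_k\coloneqq(R_{k+1}a_{k+1}-R_ka_k)/t_{k+1}$. By \eqref{eq:resolvent},
\[
b_k=R_kd_k\Big(1+\frac{d_k^*R_{k+1}a_{k+1}}{5t_{k+1}}\Big),
\]
and the last factor has norm at most $5/4$. Using \eqref{eq:resolvent} again, we obtain a telescoping sum:
\[
\sum_kb_kb_k^*\le\frac{25}{16}\cdot5\sum_k(R_{k+1}-R_k)\le8 .
\]
Hence $S_0\coloneqq\frac18\sum_k\kb{\si^{1/2}b_k}{\si^{1/2}b_k}$ satisfies $(S_0)_\M\le\si$. With $r\coloneqq\si-(S_0)_\M$, define $S\coloneqq S_0+\kb{r^{1/2}}{r^{1/2}}$. Then $S_\M=\si$.

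Since $S_0\le S$, every vector $8^{-1/2}\sum_jc_j\si^{1/2}b_j$ lies in $\|c\|_{\ell_2}\,\mathcal E$. As $8\sum_{j<k}t_{j+1}^2\le9t_k^2$, it follows that
\[
\tilde x_k\coloneqq\si^{1/2}R_ka_k=\sum_{j<k}t_{j+1}\,\si^{1/2}b_j\ \in\ 3t_k\,\mathcal E .
\]

\emph{Step 3: The error at the chosen scales.} Let $\delta_k\coloneqq x_k-\tilde x_k=\si^{1/2}(1-R_k)a_k$. Then $\delta_k\in t_k\B$, and \eqref{eq:small} gives
\[
\|\delta_k\|_2^2\le\frac4{75}\,\frac{t_k^2m_k}{t_{k+1}}\le\frac1{75}\,t_km_k .
\]
Write $y_k=y_{k+1}+(x_{k+1}-x_k)$. We bound the first part by the definition of $m_{k+1}$ and the second by \eqref{eq:step}:
\[
\Real\ip{y_k}{\delta_k}\le t_km_{k+1}+\sqrt{t_{k+1}m_k}\,\|\delta_k\|_2\le\Big(\frac14+\frac2{\sqrt{75}}\Big)t_km_k .
\]
Because $\frac12+\frac4{\sqrt{75}}+\frac1{75}<1$, we conclude that
\begin{equation}\label{eq:nodes}
\|\xi-\tilde x_k\|_2^2=\|y_k+\delta_k\|_2^2\le G_k+t_km_k\le G(t_k/2),
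\end{equation}
where the last step is \eqref{eq:tangent}.

\emph{Step 4: Intermediate scales.} Given $t\ge0$, choose $k$ with $t_k\le2t<t_{k+1}$. If $t_{k+1}\le8t$, then $x=\tilde x_{k+1}$ satisfies \eqref{eq:goal} by \eqref{eq:nodes}.

Otherwise $t_{k+1}>8t\ge4t_k$, so that $m_{k+1}=m_k/4$ by \eqref{eq:alt}. By \eqref{eq:tangent}, we have $G_{k+1}\le G_k-2(t_{k+1}-t_k)m_{k+1}$. Together with \eqref{eq:nodes}, this gives
\[
\|\xi-\tilde x_{k+1}\|_2^2\le G_k+t_km_k-t_{k+1}m_k/4 .
\]
Let $p\coloneqq(8t-4t_k)/t_{k+1}\in[0,1]$ and $x\coloneqq(1-p)\tilde x_k+p\,\tilde x_{k+1}$. Then $x\in3(t_k+pt_{k+1})\mathcal E\subset24t\,\mathcal E$. By convexity and \eqref{eq:tangent},
\[
\|\xi-x\|_2^2\le G_k+t_km_k-(2t-t_k)m_k=G_k+2(t_k-t)m_k\le G(t).
\]
This proves \eqref{eq:goal}.
\end{proof}

\subsection{Convertibility with ten bits}

\begin{theorem}\label{thm:ten}
Let $(\psi,\tau)$ be a pure pair, let $(\rho,\si)$ be a pair of states on $\M$, and let $k\ge0$ be an integer. Consider the condition
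\begin{equation}\label{eq:cond}
\Qt_\la(\rho\|\si)\le\ip\psi{(2^{-k}\tau+\la)^{-1}\psi}\qquad\text{for all }\la>0 .
\end{equation}
Then
\[
(\psi,\tau)\to_k(\rho,\si)\quad\Longrightarrow\quad\eqref{eq:cond}\quad\Longrightarrow\quad(\psi,\tau)\to_{k+10}(\rho,\si).
\]
\end{theorem}

By \eqref{eq:pure} and \eqref{eq:loewner}, condition \eqref{eq:cond} with $k=0$ says exactly that no optimized $f$-divergence increases. By \eqref{eq:equiv}, it says for general $k$ that $D^\eps_{\max}(\rho\|\si)\le D_{\max}^\eps(\psi\|\tau)+k$ for all $\eps$.

\begin{proof}
Attaching $k$ bits to $(\psi,\tau)$ gives a pure pair whose $\Qt_\la$ is the right side of \eqref{eq:cond}. So we may assume that $k=0$. The first implication is then data processing.

For the second, take $(\xi,S)$ from Theorem~\ref{thm:universal}. For all $\la>0$,
\[
\ip\xi{(2^{10}S+\la)^{-1}\xi}\le\Qt_\la(\rho\|\si)\le\ip\psi{(\tau+\la)^{-1}\psi}.
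\]
Proposition~\ref{prop:ameur} gives a contraction $T$ with $T\psi=\xi$ and $T\tau T^*\le2^{10}S$. By Lemma~\ref{lem:complete},
\begin{equation}\label{eq:factor}
(\psi,\tau)\to_{10}(\xi,S)\to(\rho,\si),
\end{equation}
where the last channel is the restriction to $\M$.
\end{proof}

The intermediate pair in \eqref{eq:factor} does not depend on the source, which explains the word ``universal.''

\begin{cor}
Let $(\xi,S)$ be as in Theorem~\ref{thm:universal}. Every pure pair with $(\psi,\tau)\to(\rho,\si)$ satisfies $(\psi,\tau)\to_{10}(\xi,S)$. Consequently, let $\mathbb D$ be any divergence that obeys data processing and increases by at most one when a bit is attached. Then
\[
\mathbb D(\xi\|S)\le\inf\{\mathbb D(\psi\|\tau):(\psi,\tau)\text{ a pure pair},\ (\psi,\tau)\to(\rho,\si)\}+10 .
\]
\end{cor}

\subsection{Uhlmann theorems for relative entropy and sandwiched R\'enyi relative entropy}

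\begin{theorem}\label{thm:uhlmann}
Let $\N\subset\M$ be a unital inclusion, let $\rho$ be a state on $\M$ with restriction $\rho_\N$, and let $\si_\N$ be a state on $\N$. Then $\si_\N$ has an extension $\si$ to $\M$ with all of the following properties.
\begin{enumerate}
\item[i)] $D^\eps_{\max}(\rho\|\si)\le D^\eps_{\max}(\rho_\N\|\si_\N)+10$ for all $0<\eps<1$.
\item[ii)] If $D_0\coloneqq D(\rho_\N\|\si_\N)$ is finite, then $D(\rho\|\si)\le D_0+\log(D_0+2)+18$.
\item[iii)] If $D_\infty\coloneqq D_{\max}(\rho_\N\|\si_\N)$ is finite, then for all $\alpha\in[1/2,\infty]$,
\[
\Dt_\alpha(\rho\|\si)\le\Dt_\alpha(\rho_\N\|\si_\N)+\log(D_\infty+4)+11 .
\]
\end{enumerate}
\end{theorem}

For $n$ copies, the corrections in ii) and iii) are $\log n+O(1)$. Under the stated finiteness assumptions, this recovers the regularized theorem of \cite{MSR25}, with a rate that is independent of the dimension.

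\begin{proof}
Apply Theorem~\ref{thm:universal} to $(\rho_\N,\si_\N)$ to obtain $(\xi,S)$ on $L_2(\N)$. Let $V:L_2(\N)\to L_2(\M)$ be the partial isometry defined by $V(a\xi)=a\rho^{1/2}$ for $a\in\N$, and by zero on $(\N\xi)^\perp$. It intertwines the actions of $\N$, so the restriction of $(VSV^*)_\M$ to $\N$ is at most $\si_\N$. Adding any positive extension of the difference, we obtain an extension $\si\ge(VSV^*)_\M$ of $\si_\N$.

Lemma~\ref{lem:complete} gives $(\xi,S)\to(\rho,\si)$. By data processing, it suffices to prove the three bounds with $(\xi,S)$ in place of $(\rho,\si)$. In particular, i) follows. Below, $\Qt_\la$, $\kappa$, $G$, and $m$ refer to $(\rho_\N,\si_\N)$. We write $\langle\,\cdot\,\rangle$ for expectation in $\xi$, and we put $K(\la)\coloneqq\la\Qt_\la$. By Lemma~\ref{lem:var}, $K$ is non-decreasing, concave, and at most $1$.

For ii), the identity $\log(1+1/x)=\int_0^\infty\frac{2^{-r}}{2^{-r}+x}\,dr$ and \eqref{eq:universal} give
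\begin{equation}\label{eq:sum}
D(\xi\|S)-10=-\langle\log(2^{10}S)\rangle\le\int_0^\infty K(2^{-r})\,dr\le1+\Sigma,
\end{equation}
where $\Sigma\coloneqq\sum_{k\ge1}K(2^{-k})$. Choose states $\omega^{(k)}$ with $\kappa(2^{-k}\omega^{(k)})=K(2^{-k})$, and let $\eta\coloneqq1/(D_0+2)$. The weights $w_k\coloneqq\frac\eta22^{-\eta k}$, $k\ge1$, sum to less than one. So there is a faithful positive functional $\omega$ of total mass $2$ with $\omega\ge\rho_\N+\sum_kw_k\omega^{(k)}$. Put $\Delta\coloneqq\Delta(\si_\N,\omega)$.

Whenever $r\le(1-\eta)k-\log(2/\eta)$, we have $\kappa(2^{-r}\omega)\ge K(2^{-k})$. Integrating over $r\ge-\log(2/\eta)$, and using $\kappa\le1$ and \eqref{eq:kappa}, we find that
\[
(1-\eta)\Sigma\le\log(2/\eta)+\langle\log(1+\Delta^{-1})\rangle .
\]
Since $\omega/2$ is a state and $\Qt_{-\log}=D$, we have $-\langle\log\Delta\rangle\le D_0+1$. Since $\rho_\N\le\omega$, there is a contraction $a$ with $\xi=a\omega^{1/2}$. Thus $\langle\Delta\rangle=\|\si_\N^{1/2}a\|_2^2\le1$, and $\langle\log(1+\Delta)\rangle\le1$ by Jensen's inequality. Therefore
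\[
\Sigma\le\Big(1+\frac1{D_0+1}\Big)\big(D_0+\log(D_0+2)+3\big)\le D_0+\log(D_0+2)+7 .
\]
Together with \eqref{eq:sum}, this proves ii).

For iii), we find a short list of states such that, for every $\la>0$, some member $\omega'$ satisfies
\begin{equation}\label{eq:list}
\kappa(2\la\omega')\ge K(\la).
\end{equation}
For $\la\ge1$, take $\omega'=\omega_0$ from \eqref{eq:support} at $t=0$. Indeed, $G(t)\le1-2tm(0)+t^2$, and so
\[
K(\la)\le1-\frac{m(0)^2}{\la+1}\le1-\frac{m(0)^2}{2\la}\le\kappa(2\la\omega_0).
\]

On $(0,1]$, the function $\Qt_\la$ is continuous and non-increasing. It is at least $1/2$ because $G(t)\ge(1-t)_+^2$. It is at most $2^{D_\infty}$ because $G(2^{D_\infty/2})=0$. For each integer $k\ge0$ such that $\Qt_\la=2^k\Qt_1$ has a solution in $(0,1]$, fix a solution $\la_k$, with $\la_0=1$. Fix also a state $\omega^{(k)}$ with $\kappa(\la_k\omega^{(k)})=K(\la_k)$. There are at most $D_\infty+2$ such integers.

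Given $\la\le1$, take the largest $k$ with $\la_k\ge\la$. Then $\Qt_\la\le2\Qt_{\la_k}$. If $2\la\ge\la_k$, monotonicity gives $\kappa(2\la\omega^{(k)})\ge K(\la_k)\ge K(\la)$. If $2\la<\la_k$, concavity gives $\kappa(2\la\omega^{(k)})\ge2\la\Qt_{\la_k}\ge K(\la)$. This establishes \eqref{eq:list}.

Add one faithful state to the list, and let $\omega$ be the average of its $J\le D_\infty+4$ members. Then $K(\la)\le\kappa(2J\la\omega)$ for all $\la$. By \eqref{eq:universal} and \eqref{eq:kappa}, after rescaling $\la$,
\[
\langle(2^{11}JS+\la)^{-1}\rangle\le\langle(\Delta(\si_\N,\omega)+\la)^{-1}\rangle\qquad\text{for all }\la>0 .
\]
Now \eqref{eq:loewner} gives $\Qt_f(\xi\|2^{11}JS)\le\Qt_f(\rho_\N\|\si_\N)$ for the functions $f$ that define $\Dt_\alpha$. Since $\Dt_\alpha(\xi\|cS)=\Dt_\alpha(\xi\|S)-\log c$, this proves iii).
\end{proof}

\subsection{Examples}\label{sec:examples}

We write $F(\rho,\si)\coloneqq\|\si^{1/2}\rho^{1/2}\|_1^2$ for the fidelity.

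\begin{exam}[Some overhead is necessary]
Let $\psi=(1,1)/\sqrt2$ and $\tau=\operatorname{diag}(\frac1{16},\frac{15}{16})$, and let the target be $p=(\frac12,\frac12,0)$ and $q=(\frac19,\frac49,\frac49)$. Choosing $a=\operatorname{diag}(t,t,0)$ and $a=\sqrt{p/q}$ in Lemma~\ref{lem:var} gives
\[
\la\Qt_\la(p\|q)\le1-\frac{1/2}{\la+5/9},\qquad\Qt_\la(p\|q)\le\frac92 .
\]
On the other hand, $\la\Qt_\la(\psi\|\tau)=1-\frac{\la/2+c}{\la^2+\la+c}$ with $c=15/256$. The first bound implies \eqref{eq:cond} with $k=0$ for $\la\ge15/754$. The second implies it for $\la\le1/48$, where $\Qt_\la(\psi\|\tau)\ge6$. Thus no optimized $f$-divergence increases.

Nevertheless, no channel exists. It would map the positive operator $\tau-\psi/16$ to $q-p/16$, whereas
\[
\sqrt{F(p,q-p/16)}=\frac{\sqrt{23}+\sqrt{119}}{24}<\frac{\sqrt7}4=\sqrt{F(\psi,\tau-\psi/16)} .
\]
\end{exam}

\begin{exam}[Standard $f$-divergences do not suffice]\label{ex:standard}
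For $1\le k\le N$, let $p_k=1/N$ and $q_k=2^{-k}/N$, and place the remaining mass of $q$ on an extra point. Let
\[
\psi=N^{-1/2}\sum_{k=1}^N|k\rangle,\qquad\tau=2^{-N}\kb00+\sum_{k=1}^N2^{-k}\kb kk .
\]
Every standard $f$-divergence takes the value $\frac1N\sum_kf(2^{-k})$ on both pairs. However, $F(\psi,\tau)\ge1/(2N)$ and $F(p,q)\le6/N^2$. Each bit halves the fidelity, so the conversion requires at least $\log(N/12)$ bits.
\end{exam}

\begin{exam}[The logarithm in Theorem~\ref{thm:uhlmann} is necessary]
The pair $(p,q)$ of Example~\ref{ex:standard} has $D=(N+1)/2$ and $D_{\max}=N$. For $0\le j\le N$ and $\la\ge2^{-j}/N$, Lemma~\ref{lem:var} and the inequality $(1-x)_+^2\ge1-2x$ give
\[
\la\Qt_\la(p\|q)\ge\frac1N\min_{u\ge0}\Big\{u^2+\sum_{k=j+1}^N\big(1-2u\,2^{-(k-j)/2}\big)\Big\}\ge\frac{N-j-6}N .
\]
By data processing, the same bound holds for every pure pair with $(\psi,\tau)\to(p,q)$. Integrating as in \eqref{eq:sum},
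\[
D(\psi\|\tau)+1\ge\ip\psi{\log(1+\tau^{-1})\psi}\ge\Big(1-\frac6N\Big)\log N+\sum_{j=1}^N\frac{N-j-6}N .
\]
Hence $D(\psi\|\tau)\ge D(p\|q)+\log N-12$. This applies to every extension of $q$ to a purification of $p$.
\end{exam}

\begin{exam}[Purity of the source is needed]
Let $p=(1-\delta,\delta)$ and $q=(\delta,1-\delta)$ with $0<4\delta\le2^{-N}$, and let the target be $N$ bits. Then
\[
G_{p,q}(t)\ge\big(1-t\sqrt{F(p,q)}\big)_+^2\ge(1-2^{-N/2}t)_+^2,
\]
and the last expression is the function $G$ of the target. So no $\Qt_\la$ increases. Since $p$ is faithful, the first implication of Theorem~\ref{thm:two} below shows that $N$ bits are required.
\end{exam}

\section{Convertibility to pure states}\label{sec:target}

We now let the source $(\rho,\si)$ be arbitrary and the target be a pure pair. Let $e$ be the support projection of $\rho$, and put $e^\perp\coloneqq1-e$. For $0<\eps<1$, define
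\[
\widehat\beta_\eps(\rho\|\si)\coloneqq\inf\{\si(E):0\le E\le1,\ eEe\ge(1-\eps)e\}.
\]
This is the optimal type-II error for testing all states supported in $e$ against $\si$. For a pure pair it is the usual type-II error.

\begin{lemma}\label{lem:L}
For $s>0$, let
\[
L_{\rho,\si}(s)\coloneqq\inf\big\{\|\si^{1/2}(e+a)\|_2^2:a\in e^\perp\M e,\ \|a\|^2\le s\big\}.
\]
Then $L_{\rho,\si}(s)=(1+s)\,\widehat\beta_{s/(1+s)}(\rho\|\si)$. For a pure state $\psi$ and a positive trace-class operator $\tau$,
\begin{equation}\label{eq:schur}
\Qt_\la(\psi\|\tau)^{-1}=\la+\inf_{s>0}\{L_{\psi,\tau}(s)+\la s\}.
\end{equation}
\end{lemma}

\begin{proof}
If $a$ is admissible, then $E=(e+a)(e+a)^*/(1+s)$ is an admissible test. Conversely, given an admissible test $E$, let $x\coloneqq Ee(eEe)^{-1}$, with the inverse taken in $e\M e$. Then $x=e+a$ with $a\in e^\perp\M e$, and
\[
xx^*\le(1+s)Ee(eEe)^{-1}eE\le(1+s)E .
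\]
This gives $\|\si^{1/2}x\|_2^2\le(1+s)\si(E)$ and $1+\|a\|^2=\|x\|^2\le1+s$.

For a pure state, $a=\kb v\psi$ with $v\perp\psi$. Both sides of \eqref{eq:schur} then equal $\min_{v\perp\psi}\ip{\psi+v}{(\tau+\la)(\psi+v)}$.
\end{proof}

\begin{theorem}\label{thm:two}
Let $(\rho,\si)$ be a pair of states on $\M$, let $(\psi,\tau)$ be a pure pair, and let $k\ge0$ be an integer. Consider the condition
\begin{equation}\label{eq:cond2}
\widehat\beta_\eps(\rho\|\si)\le2^k\,\widehat\beta_\eps(\psi\|\tau)\qquad\text{for all }0<\eps<1 .
\end{equation}
Then
\[
(\rho,\si)\to_k(\psi,\tau)\quad\Longrightarrow\quad\eqref{eq:cond2}\quad\Longrightarrow\quad(\rho,\si)\to_{k+2}(\psi,\tau).
\]
\end{theorem}

\begin{proof}
Attaching a bit halves $\widehat\beta_\eps$, so we may assume that $k=0$. If a channel $\Phi$ maps $\rho$ to $\psi$, then $\Phi^\dag(1-\kb\psi\psi)e=0$. By the Stinespring representation, $e\Phi^\dag(E)e=\ip\psi{E\psi}e$ for every $E$. So $\Phi^\dag$ maps admissible tests to admissible tests, which proves the first implication.

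For the second, let $\si_1\coloneqq e^\perp\si e^\perp$, and let $\si^{1/2}e^\perp=u\si_1^{1/2}$ be the polar decomposition. Put $\zeta\coloneqq-u^*\si^{1/2}e$ and $r\coloneqq\|(1-uu^*)\si^{1/2}e\|_2^2$. For $a\in e^\perp\M e$,
\begin{equation}\label{eq:split}
\|\si^{1/2}(e+a)\|_2^2=r+\|\zeta-\si_1^{1/2}a\|_2^2 .
\end{equation}
Write $L\coloneqq L_{\rho,\si}$, and let $\chi_s\in L^2(0,\infty)$ be the indicator function of $(0,s)$. Let $\X$ be the closed convex set of Hilbert--Schmidt operators $X:L^2(0,\infty)\to L_2(\M)$ such that
\[
\|\zeta-X\chi_s\|_2^2\le4\big(L(s)-r\big)\qquad\text{for all }s>0 .
\]

We verify the hypothesis of Lemma~\ref{lem:one} for $\si_1$. Given a partition $\{P_i\}$, let $p_i\coloneqq\|P_i\zeta\|_2^2$, $q_i\coloneqq\si_1(P_i)$, and $s_i\coloneqq p_i/q_i$. Define
\[
X\coloneqq\sum_{i\,:\,p_i,q_i>0}s_i^{-1}\kb{P_i\zeta}{\chi_{s_i}} .
\]
Then $\|P_iX\|_{\rm HS}^2\le q_i$, and $X\chi_s=\sum_i\min\{1,s/s_i\}P_i\zeta$, summed over the same indices. Using $(1-x^2)_+\le2(1-x)_+$, we find for every $a$ with $\|a\|^2\le s$ that
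\[
\|\zeta-X\chi_s\|_2^2\le4\sum_i\big(\sqrt{p_i}-\sqrt{sq_i}\big)_+^2\le4\|\zeta-\si_1^{1/2}a\|_2^2 .
\]
The last step holds because $\|P_i\si_1^{1/2}a\|_2\le\sqrt{sq_i}$. By \eqref{eq:split}, $X\in\X$. Lemma~\ref{lem:one} thus gives $X\in\X$ with $(XX^*)_\M\le\si_1$.

Let $(f_j)_{j\ge1}$ be an orthonormal basis of $L^2(0,\infty)$. The map $a\si_1^{1/2}\mapsto(aXf_j)_j$ is a contraction that commutes with the left action of $\M$. Its components are therefore right multiplications, so $Xf_j=\si_1^{1/2}b_j$ with $b_j\in\M$ and $\sum_jb_jb_j^*\le1$. Replace $b_j$ by $e^\perp b_je$, and put $b_0\coloneqq e$. Then $\sum_{j\ge0}b_jb_j^*\le1$. Since $\zeta=\zeta e$, the replacement does not increase the distance to $\zeta$. With $c_j\coloneqq\ip{f_j}{\chi_s}$, equation \eqref{eq:split} gives
\begin{equation}\label{eq:four}
\Big\|\si^{1/2}\Big(b_0+\sum_{j\ge1}c_jb_j\Big)\Big\|_2^2\le4L(s),\qquad\sum_{j\ge1}|c_j|^2=s .
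\end{equation}

The formula $\Psi^\dag(\kb ij)\coloneqq b_ib_j^*$, for $i,j\ge0$, defines an operation $\Psi$ from $\M$ to $B(\ell_2)$. It maps $\rho$ to $\phi\coloneqq\kb00$, because $eb_j=0$ for $j\ge1$. It maps $\si$ to an operator $\gamma$ with $\ip c{\gamma c}=\|\si^{1/2}\sum_{j\ge0}c_jb_j\|_2^2$. By \eqref{eq:four}, \eqref{eq:cond2}, and Lemma~\ref{lem:L},
\[
L_{\phi,\gamma}\le4L\le L_{\psi,4\tau}.
\]
Hence \eqref{eq:schur} gives $\Qt_\la(\psi\|4\tau)\le\Qt_\la(\phi\|\gamma)$ for all $\la>0$. By Proposition~\ref{prop:ameur}, there is a contraction $T$ with $T|0\rangle=\psi$ and $T\gamma T^*\le4\tau$. Applying Lemma~\ref{lem:complete} to $T\Psi(\cdot)T^*$ completes the proof.
\end{proof}

\section{Conclusion}

We have shown that data processing has a converse when the first source state is pure. The measured $f$-divergences then decide convertibility exactly, and the optimized $f$-divergences decide it within ten bits. Hypothesis tests decide within two bits the conversion of an arbitrary pair into a pure pair. The ten-bit theorem comes from a single purification that is nearly optimal for all smoothing parameters, and the same purification gives one-shot Uhlmann theorems in von Neumann algebras.

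Two questions remain. We have not optimized the constants. The optimal overhead in Theorem~\ref{thm:ten} is positive, and we do not know whether the two bits in Theorem~\ref{thm:two} can be removed. Also, apart from qubit sources, our criteria do not cover conversions in which both first states are mixed. It would be interesting to know whether some explicit family of divergences decides that problem up to a constant number of bits.

\appendix

\section{Proof of Ameur's theorem}\label{app:ameur}

We use Pontryagin's theorem in finite dimensions \cite[Chapter~5]{GLR05}. It states that an operator that is self-adjoint for a nondegenerate Hermitian form with $n$ negative squares has an $n$-dimensional invariant subspace on which the form is nonpositive.

\begin{proof}[Proof of Proposition~\ref{prop:ameur}]
We first prove a strict version. Suppose that $H_1,H_2$ are finite-dimensional, that $A,B$ are invertible, that $\|\eta\|<\|\xi\|$, and that
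\[
h(\la)\coloneqq\ip\xi{(A+\la)^{-1}\xi}-\ip\eta{(B+\la)^{-1}\eta}>0\qquad\text{for all }\la\ge0 .
\]
Equip $H_1\oplus H_2$ with the form $[x\oplus y,x'\oplus y']\coloneqq\ip x{x'}-\ip y{y'}$. Let $Y\coloneqq A\oplus B$ and $\zeta\coloneqq\xi\oplus\eta$. Since $[\zeta,\zeta]>0$, the form is nondegenerate on $Z\coloneqq\{v:[\zeta,v]=0\}$, and it has $\dim H_2$ negative squares there. Let $C$ be the compression of $Y$ to $Z$ along $\zeta$. It is self-adjoint for the form.

Suppose that $Cv=-\la v$ with $\la\ge0$ and $0\ne v\in Z$. Then $(Y+\la)v=c\zeta$ with $c\ne0$, and so $0=[\zeta,v]=c\,h(\la)$. This is impossible. Thus $C$ has no spectrum in $(-\infty,0]$, and its principal square root $W$ is a polynomial in $C$ with real coefficients.

Pontryagin's theorem gives a nonpositive $C$-invariant subspace $Z_0\subset Z$ of dimension $\dim H_2$. Such a subspace is a graph $\{T^*y\oplus y:y\in H_2\}$ with $\|T\|\le1$. The inclusion $Z_0\subset Z$ means that $T\xi=\eta$. For $v\in Z_0$, we have $Wv\in Z_0$, and therefore
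\[
[v,Yv]=[v,Cv]=[Wv,Wv]\le0 .
\]
This means that $TAT^*\le B$.

In the general case, for $0<\eps<1$, let
\[
A_\eps\coloneqq\eps\lfloor A/\eps\rfloor+\eps,\qquad B_\eps\coloneqq\eps\lceil B/\eps\rceil+\eps,\qquad\eta_\eps\coloneqq(1-\eps)\eta .
\]
These operators are invertible with finite spectrum, and they satisfy $A\le A_\eps\le A+\eps$ and $B+\eps\le B_\eps\le B+2\eps$. The cyclic subspaces of $\xi$ for $A_\eps$ and of $\eta_\eps$ for $B_\eps$ are finite-dimensional and reducing. By \eqref{eq:res}, the strict version applies on these subspaces. Extending by zero, we obtain contractions $T_\eps$ with $T_\eps\xi=\eta_\eps$ and $T_\eps AT_\eps^*\le B+2\eps$.

Let $T$ be a limit point of $T_\eps$ in the weak operator topology as $\eps\to0$. Then $\|T\|\le1$ and $T\xi=\eta$. Weak lower semicontinuity of the norm gives $\|A^{1/2}T^*y\|^2\le\ip y{By}$ for all $y\in H_2$.
\end{proof}

\end{document}
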